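# A short proof of fixed-lag consistency for the spectral diffusion-tensor estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent preprint proves almost sure consistency of a spectral least-squares estimator for the tensor of a reversible, conormally reflected diffusion. Its model has a known bounded connected smooth domain, smooth coefficients with known ellipticity and density bounds, and exact stationary observations at a known fixed lag. We give a simpler proof for the same estimator, with the same hypotheses and conclusions. Splitting the semigroup at half the lag reduces the bias to a compactness argument that needs only interior elliptic regularity. One integrated variance bound controls the random error. Parseval's identity shows that the fit depends continuously on its inputs, which yields both consistency and measurability. The proof uses no regularity of the transition density, eigenvalue counting, covering nets or finite-matrix representation. No rate is claimed.

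## 1 Problem, model and simplification

Reiß, reporting on work with Chorowski, Gobet and Hoffmann, asked for a convergence analysis of the recovery of a matrix coefficient from estimated eigenpairs [2]. The preprint [1] specifies an estimator and proves its consistency in the following model.

The domain $D\subset\mathbb R^d$, $d\ge2$, is known, bounded and connected, with $C^\infty$ boundary. The unknowns are a symmetric matrix field $S$ and a density $\mu$, both in $C^\infty(\overline D)$. For known constants,
$$
0<\ell I\le S\le\Lambda I,\qquad 0<c\le\mu\le C,\qquad \int_D\mu\,dx=1. \tag{1}
$$
Write $H=L^2(D,dx)$ and $H_\mu=L^2(D,\mu\,dx)$. The generator is
$$
Lu=\mu^{-1}\operatorname{div}(S\nabla u),\qquad \mathbf n\cdot S\nabla u=0\ \text{ on }\partial D. \tag{2}
$$
That is, $-L$ is the self-adjoint operator on $H_\mu$ associated with the form $\int_D\nabla u^{T}S\nabla u\,dx$ on $H^1(D)$. Let $(X_t)$ be the stationary diffusion with marginal density $\mu$ and semigroup $P_t=e^{tL}$. The data are $Y_i=X_{i\Delta}$, $0\le i\le N$, for a known lag $\Delta>0$.

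We reprove the main result, [1, Theorem 2], in full. Three parts of its proof are replaced.

- **Bias.** In [1], boundary regularity and eigenvalue counting show that the pair density is smooth on $\overline D\times\overline D$, and a two-variable approximation lemma is then applied. We factor the corresponding operator as $GG^*$ with $G$ compact, and smooth only $G$.
- **Random error.** In [1], pointwise variances are combined with nets, union bounds and interpolation. We integrate the variances and use the Sobolev embedding.
- **Fit and measurability.** In [1], convergence comes from the normal equations, and measurability from a separate Gram-matrix representation. Here both follow from one continuity lemma.

**Earlier work and attribution.** We know of no proof of this theorem other than that of [1]. The estimator and its kernel come from there. So do the variance bound (8), the use of continuous functional calculus, and the cutoff argument in Proposition 5. Everything we need from these is proved below. The cutoff argument has a first-order predecessor in Alberti–Barnes–Jambhale–Nickl [3, Lemma 3.8], who credit Alberti.

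Identification at a fixed lag goes back to Hansen–Scheinkman [4]. Spectral residual fitting and eigenvalue-power weights appear in Crommelin–Vanden-Eijnden [5, 6]. Scalar coefficients are treated by Gobet–Hoffmann–Reiß [7] and Nickl [8].

Our replacement tools are also standard. Using a compact factor to turn strong convergence into norm convergence is classical in spectral approximation [9]. Sobolev-norm estimates for empirical operators appear in Rosasco–Belkin–De Vito [10]. The contribution of this note is the shorter argument.

## 2 The estimator and the theorem

The smoothing kernel of [1] mollifies a reflection extension of Hestenes type [11].

**Construction.** Split a function $f$ on $D$ by a finite smooth partition of unity, subordinate to interior charts and to charts that flatten the boundary. Continue the interior pieces by zero. Continue a boundary piece $g(x',t)$, given for $t\ge0$, to a thin collar $t<0$ by
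$$
\sum_{a=1}^7\alpha_a\,g(x',-at),\qquad (\alpha_a)=(28,-112,210,-224,140,-48,7),
$$
multiplied by a smooth cutoff equal to one near $t=0$. The collar is thin enough that the reflected points stay in the chart. Call the sum of the continued pieces $\mathcal Ef$.

Fix $\eta\in C_c^\infty(\mathbb R^d)$ with integral one. Put $\eta_h=h^{-d}\eta(\cdot/h)$ and $R_hf=(\eta_h*\mathcal Ef)|_{\overline D}$.

**Lemma 1 (Smoothing).** *We have $R_hf(x)=\int_DK_h(x,z)f(z)\,dz$ for a jointly Borel kernel $K_h$ that is smooth in $x$. Moreover, as $h\downarrow0$:*

*(a) $\sup_{x,z}|\partial_x^\alpha K_h(x,z)|\le A_\alpha h^{-d-|\alpha|}$ for each multi-index $\alpha$;*

*(b) if $f\in C^2(\overline D)$, then $R_hf\to f$ in $C^2(\overline D)$;*

*(c) if $f\in H\cap C^2(D)$, then $R_hf\to f$ in $H$ and in $C^2(B)$ for every closed ball $B\subset D$.*

*Proof.* The reflections are diffeomorphisms whose Jacobians are bounded above and away from zero on the supports of the cutoffs. Changing variables shows that $\mathcal Ef\in L^2(\mathbb R^d)$ for $f\in H$. It also expresses the kernel as a finite sum
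$$
K_h(x,z)=\sum_i w_i(z)\,\eta_h(x-\tau_i(z)),
$$
with bounded Borel $w_i,\tau_i$ independent of $h$. This gives (a). Since $\sum_a\alpha_a(-a)^k=1$ for $k=0,1,2$, the extension maps $C^2(\overline D)$ into $C_c^2(\mathbb R^d)$. As $\mathcal Ef=f$ on $D$, (b) and (c) are the usual convergence properties of mollifiers. ∎

Set $K_h(\cdot,z)=0$ for $z\in\partial D$. For $N\ge2$ let $j=\lfloor\log_2N\rfloor$, $n=2^j$ and $h=h_0/(j+1)$, where $h_0>0$ is a small fixed constant. Define
$$
\begin{aligned}
\tilde\mu_j(x)&=\frac1{n+1}\sum_{i=0}^{n}K_h(x,Y_i),\\
q_j(x,y)&=\frac1{2n}\sum_{i=0}^{n-1}\big[K_h(x,Y_i)K_h(y,Y_{i+1})+K_h(y,Y_i)K_h(x,Y_{i+1})\big].
\end{aligned} \tag{3}
$$
Fix a smooth $\psi:\mathbb R\to[c/2,2C]$ with $\psi(t)=t$ on $[3c/4,3C/2]$. Let $Q_j$ be the operator on $H$ with kernel $q_j$, and put
$$
\mu_j=\frac{\psi(\tilde\mu_j)}{\int_D\psi(\tilde\mu_j)\,dx},\qquad T_j=\mu_j^{-1/2}Q_j\,\mu_j^{-1/2}. \tag{4}
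$$
Functions in operator products act by multiplication. The operator $T_j$ is self-adjoint and has finite rank.

With $m=d(d+1)/2+d$, introduce the $\mathbb R^m$-valued fields
$$
Ju=\big((\partial_{aa}u)_a,\ (2\partial_{ab}u)_{a<b},\ \nabla u\big),\qquad
\theta=\big((S_{aa})_a,\ (S_{ab})_{a<b},\ \operatorname{div}S\big).
$$
They satisfy $\theta\cdot Ju=\operatorname{div}(S\nabla u)$.

Let $p$ be a positive function, and let $M$ be a compact self-adjoint operator on $H$ with orthonormal eigenbasis $(\phi_k)$ and eigenvalues $(\kappa_k)$. For $\kappa_k>0$ put $u_k=p^{-1/2}\phi_k$ and $\nu_k=\Delta^{-1}\log\kappa_k$. When these $u_k$ are twice differentiable at $x$, define the loss
$$
\mathcal L_{p,M,x}(z)=\sum_{\kappa_k>0}\kappa_k^4\,\big[z\cdot Ju_k(x)-\nu_k\,p(x)u_k(x)\big]^2,\qquad z\in\mathbb R^m. \tag{5}
$$
The estimator is
$$
\hat\theta_j(x)=\operatorname*{arg\,min}_{z\in\mathbb R^m}\big\{\mathcal L_{\mu_j,T_j,x}(z)+\lambda_j|z|^2\big\},\qquad \lambda_j=\frac1{j+1}. \tag{6}
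$$
Its matrix part is $\hat S_j$ and its vector part is $\hat v_j$. The clipped estimator $\hat S_j^c(x)$ is the Frobenius projection of $\hat S_j(x)$ onto the symmetric matrices with spectrum in $[\ell,\Lambda]$.

**Theorem 2 (Consistency; [1, Theorem 2]).** *In the model (1)–(2), with exact stationary observations at lag $\Delta$, these estimators are measurable. Almost surely, as $N\to\infty$, we have $\mu_j\to\mu$ in $C^2(\overline D)$ and, for all compact $E\subset D$,*
$$
\|\hat S_j-S\|_{C(E)}+\|\hat v_j-\operatorname{div}S\|_{C(E)}\to0,\qquad \|\hat S_j^c-S\|_{L^2(D)}\to0 .
$$
*Consequently $2\hat S_j/\mu_j$ and $\hat v_j/\mu_j$ converge locally uniformly to the covariance $2S/\mu$ and the drift $(\operatorname{div}S)/\mu$. The same conclusions hold for any positive deterministic sequence $\lambda_j\to0$.*

## 3 Operator convergence from the dependent observations

Let $B$ be either a closed ball in $D$ or $\overline D$ itself. Let $\mathcal X_B$ be the Banach space of those $f\in H$ that are $C^2$ on $B$, with norm $\|f\|_H+\|f\|_{C^2(B)}$. Multiplication by $g\in C^2(\overline D)$ is bounded on $H$ and on $\mathcal X_B$, with norm at most a constant times $\|g\|_{C^2}$.

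Fix an integer $s>d/2+2$. We use three textbook facts.

- **Embeddings.** On a bounded smooth domain $\Omega$, the inclusion $H^1(\Omega)\subset L^2(\Omega)$ is compact and the inclusion $H^s(\Omega)\subset C^2(\overline\Omega)$ is bounded [12, §§5.6–5.7].
- **Interior regularity.** If $u\in H^1(D)$ and $\operatorname{div}(S\nabla u)\in H^r_{\rm loc}(D)$ for an integer $r\ge0$, then $u\in H^{r+2}_{\rm loc}(D)$ [12, §6.3.1].
- **Compact factors.** If bounded operators $A_i$ between Banach spaces tend to zero strongly and $K$ is a compact operator, then $\|A_iK\|\to0$. Indeed, the $A_i$ are uniformly bounded, so they converge uniformly on compact sets.

By the compact embedding, $H_\mu$ has an orthonormal basis $(u_k)_{k\ge0}$ with $Lu_k=\nu_ku_k$ and $\nu_k\to-\infty$. Since $D$ is connected, the form vanishes only on constants. We may therefore order the eigenvalues as $0=\nu_0>\nu_1\ge\nu_2\ge\cdots$.

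Let $\mathcal V$ be the domain of $(I-L)^s$, with norm $\|(I-L)^sf\|_{H_\mu}$. The $u_k$ form an orthogonal basis of $\mathcal V$. For $t>0$ and every closed ball $B\subset D$,
$$
P_t:H_\mu\to\mathcal V\text{ is compact},\qquad C_c^\infty(D)\subset\mathcal V\subset C^2(D),\qquad \mathcal V\hookrightarrow\mathcal X_B\text{ is bounded}. \tag{7}
$$
The first assertion holds because $(1-\nu_k)^se^{t\nu_k}\to0$. For the second, $L$ maps $C_c^\infty(D)$ into itself, and $s$ applications of interior regularity give $\mathcal V\subset H^{2s}_{\rm loc}(D)\subset C^2(D)$. The third then follows from the closed graph theorem.

The population counterpart of $T_j$ is $T=\mu^{1/2}P_\Delta\,\mu^{-1/2}$. It is self-adjoint on $H$, with eigenbasis $(\mu^{1/2}u_k)$ and eigenvalues $\kappa_k=e^{\Delta\nu_k}>0$. By (7), it is compact from $H$ to $\mathcal X_B$ for every closed ball $B\subset D$.

**Lemma 3 (Empirical limits).** *Almost surely, $\mu_j\to\mu$ in $C^2(\overline D)$ and $\|T_j-T\|_{H\to\mathcal X_B}\to0$ for all closed balls $B\subset D$.*

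*Proof.* **Bias.** Stationarity and Lemma 1(b) give $\mathbb E\tilde\mu_j=R_h\mu\to\mu$ in $C^2(\overline D)$.

Put $Q=\mu P_\Delta$, acting on $H$, and $G=\mu P_{\Delta/2}:H_\mu\to H$. Then $G^*=P_{\Delta/2}$, so $Q=GG^*$. The Markov property gives $\mathbb Eq_j(x,y)=\langle K_h(x,\cdot),QK_h(y,\cdot)\rangle_H$. The operator with this kernel is
$$
\overline Q_j=R_hQR_h^*=(R_hG)(R_hG)^*.
$$
By (7) and Lemma 1(a),(c), the operators $(R_h-I)\mu:\mathcal V\to\mathcal X_B$ are bounded and tend to zero strongly. Composing with the compact factor $P_{\Delta/2}:H_\mu\to\mathcal V$ gives
$$
\|R_hG-G\|_{H_\mu\to\mathcal X_B}\to0 .
$$
The norm of $\mathcal X_B$ dominates that of $H$, so also $\|(R_hG)^*-G^*\|_{H\to H_\mu}\to0$. Multiplying the two limits yields $\|\overline Q_j-Q\|_{H\to\mathcal X_B}\to0$.

**Random error.** On mean-zero functions in $H_\mu$, the operator $P_\Delta$ has norm $\rho=e^{\Delta\nu_1}<1$. For a bounded Borel function $F$, put
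$$
Z_i=F(Y_i,Y_{i+1})-\mathbb EF(Y_0,Y_1),\qquad g(y)=\mathbb E[Z_0\mid Y_0=y].
$$
Then $g$ has mean zero and $\|g\|_{H_\mu}^2\le\mathbb EZ_0^2\le\|F\|_\infty^2$. For $i\ge1$ we have $\mathbb E[Z_i\mid Y_0,Y_1]=(P_\Delta^{i-1}g)(Y_1)$. Cauchy–Schwarz gives $|\mathbb EZ_0Z_i|\le\rho^{i-1}\|F\|_\infty^2$, and hence, for every $r\ge1$,
$$
\operatorname{Var}\Big(\frac1r\sum_{i=0}^{r-1}F(Y_i,Y_{i+1})\Big)\le\frac{3\|F\|_\infty^2}{(1-\rho)\,r}. \tag{8}
$$

Define
$$
\varepsilon_j^2=\|\tilde\mu_j-\mathbb E\tilde\mu_j\|_{H^s(D)}^2+\int_D\|(q_j-\mathbb Eq_j)(\cdot,y)\|_{H^s(D)}^2\,dy .
$$
At each point, every $x$-derivative of order at most $s$ of the functions (3) is an average of the form (8). It has $r\ge2^j$ and, by Lemma 1(a), $\|F\|_\infty=O(j^{2d+s})$ uniformly in the point. Integrating (8) gives
$$
\mathbb E\varepsilon_j^2=O(j^{4d+2s}2^{-j}).
$$
Thus $\mathbb E\sum_j\varepsilon_j^2<\infty$, so $\varepsilon_j\to0$ almost surely. This event does not depend on $B$.

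**Combination.** Cauchy–Schwarz in $y$ gives $\|Q_j-\overline Q_j\|_{H\to H^s(D)}\le\varepsilon_j$. On the event $\varepsilon_j\to0$, the Sobolev embedding and the bias limits therefore show that $\tilde\mu_j\to\mu$ in $C^2(\overline D)$ and $\|Q_j-Q\|_{H\to\mathcal X_B}\to0$.

Eventually $\psi(\tilde\mu_j)=\tilde\mu_j$, and $\int_D\tilde\mu_j\to1$. Hence $\mu_j\to\mu$ and $\mu_j^{-1/2}\to\mu^{-1/2}$ in $C^2(\overline D)$. By (4), $T_j\to\mu^{-1/2}Q\mu^{-1/2}=T$ in the stated norm. ∎

## 4 Continuity and exactness of the deterministic fit

Let $B$ again be a closed ball in $D$ or $\overline D$. Let $\mathcal A_B$ be the set of pairs $(p,M)$ such that $p\in C^2(\overline D)$ is strictly positive, $M:H\to\mathcal X_B$ is compact, and $M$ is self-adjoint on $H$. Give this set the metric
$$
\|p-p'\|_{C^2(\overline D)}+\|M-M'\|_{H\to\mathcal X_B}.
$$

**Lemma 4 (Continuity of the loss).** *The loss (5) is a polynomial in $z$ of degree at most two, independent of the choice of eigenbasis. Its coefficients are continuous functions of $(p,M,x)\in\mathcal A_B\times B$.*

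*Proof.* Set $a(t)=t$ and $b(t)=\Delta^{-1}t\log t$ for $t>0$, and $a(t)=b(t)=0$ for $t\le0$. Both functions are continuous, so they are uniform limits of polynomials on bounded intervals. Hence $a(M)$ and $b(M)$, as operators on $H$, depend continuously on $M$ in norm. It follows that
$$
U=p^{-1/2}M\,a(M),\qquad W=p^{1/2}M\,b(M)
$$
are compact operators from $H$ to $\mathcal X_B$ that depend continuously on $(p,M)$.

If $\kappa_k>0$, then $U\phi_k=\kappa_k^2u_k$ and $W\phi_k=\kappa_k^2\nu_k\,p\,u_k$. Otherwise both vanish. Writing $J_xf=Jf(x)$ and $\delta_xf=f(x)$, Parseval's identity gives
$$
\mathcal L_{p,M,x}(z)=\big\|\,z\cdot J_xU-\delta_xW\,\big\|_{H^*}^2. \tag{9}
$$
On $\mathcal X_B$, the maps $J_x$ and $\delta_x$ are uniformly bounded and strongly continuous in $x\in B$. Since the factors $U$ and $W$ are compact, $J_xU$ and $\delta_xW$ are norm-continuous jointly in $(p,M,x)$. Expanding (9) finishes the proof. ∎

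Write the loss as $z^{T}Az-2r\cdot z+\text{const}$. By (9), $A$ is positive semidefinite. Whenever $\lambda\ge0$ and $A+\lambda I$ is invertible, the unique minimizer of $\mathcal L_{p,M,x}(z)+\lambda|z|^2$ is
$$
\Theta(p,M,\lambda,x)=(A+\lambda I)^{-1}r. \tag{10}
$$
By Lemma 4, the domain of $\Theta$ is open in $\mathcal A_B\times[0,\infty)\times B$, and $\Theta$ is continuous there. This domain contains every point with $\lambda>0$, and $\hat\theta_j(x)=\Theta(\mu_j,T_j,\lambda_j,x)$. We now show that it also contains the population values with $\lambda=0$.

**Proposition 5 (Exact population fit).** *Let $B\subset D$ be a closed ball and $x\in B$. At $(\mu,T,x)$ the matrix $A$ is positive definite, and $\Theta(\mu,T,0,x)=\theta(x)$.*

*Proof.* The eigenvalue equation reads $\theta\cdot Ju_k=\nu_k\mu u_k$. Therefore
$$
\mathcal L_{\mu,T,x}(\theta(x)+\xi)=\sum_k\kappa_k^4\,[\xi\cdot Ju_k(x)]^2 .
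$$
It suffices to show that this vanishes only at $\xi=0$.

Suppose it vanishes at $\xi$. All $\kappa_k$ are positive, so the functional $\xi\cdot J_x$ annihilates every $u_k$. By (7), this functional is continuous on $\mathcal V$, in which the $u_k$ span a dense subspace. It therefore annihilates $\mathcal V$, and in particular $C_c^\infty(D)$. A suitable quadratic polynomial, multiplied by a cutoff equal to one near $x$, gives $f\in C_c^\infty(D)$ with $Jf(x)=\xi$. Hence $|\xi|^2=0$. ∎

*Consistency in Theorem 2.* Fix an outcome for which the limits of Lemma 3 hold, a closed ball $B\subset D$, and any positive sequence $\lambda_j\to0$. Then $(\mu_j,T_j,\lambda_j)\to(\mu,T,0)$ in $\mathcal A_B\times[0,\infty)$. By Proposition 5, the continuous map $\Theta$ is defined on a neighborhood of the compact set $\{(\mu,T,0)\}\times B$ and equals $\theta$ on that set. Hence $\hat\theta_j\to\theta$ uniformly on $B$.

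Finitely many balls cover any compact $E\subset D$, so the limits in $C(E)$ follow. The covariance and drift limits follow because $\mu_j\to\mu\ge c$ uniformly.

The Frobenius projection is 1-Lipschitz and fixes $S(x)$. Thus $\hat S_j^c\to S$ pointwise in $D$. These fields are uniformly bounded, so dominated convergence gives the limit in $L^2(D)$. Finally, $j\to\infty$ as $N\to\infty$. ∎

## 5 Measurability and choice of kernel

*Measurability in Theorem 2.* The Banach space $C^2(\overline D)$ is separable, and point evaluations generate its Borel $\sigma$-field. So the sections $K_h(\cdot,Y_i)$, $0\le i\le n$, are random elements of it. By (3) and (4), the pair $(\mu_j,T_j)\in\mathcal A_{\overline D}$ is a continuous function of these $n+1$ sections.

Apply (10) with $B=\overline D$ and $\lambda_j>0$. Since $\overline D$ is compact, $\hat\theta_j\in C(\overline D;\mathbb R^m)$ is a continuous function of $(\mu_j,T_j)$. Clipping is continuous in the uniform norm. All the estimators are therefore random elements of $C(\overline D)$, and hence of $C(E)$ and $L^2(D)$. This completes the proof of Theorem 2. ∎

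**Other kernels.** One may read [1, Theorem 2] as allowing any kernel with the properties listed in [1, Lemma 1], and not only the one constructed there. The proof covers that reading as well. Assume only that $K_h$ is jointly Borel, is smooth in $x$, satisfies Lemma 1(a), and gives $R_hf\to f$ in $C^2(\overline D)$ for $f\in C^3(\overline D)$.

We applied Lemma 1(b) only to $\mu$, and Lemma 1(c) only to functions in $\mu\mathcal V$. Standard conormal regularity states that if $u\in\operatorname{Dom}L$ and $Lu\in H^r(D)$ for an integer $r\ge0$, then $u\in H^{r+2}(D)$ [13, Theorem 4.18]. It gives $\mu\mathcal V\subset H^{2s}(D)\subset C^3(\overline D)$, so both applications remain valid. This variant is the only place where elliptic regularity at the boundary is used.

**AI use and review status.** This note was written by an AI system and has not been refereed.

## References

[1] Unrefereed preprint on spectral estimation of a diffusion tensor at a fixed lag, with main result Theorem 2, "Fixed-lag tensor consistency". The copy consulted omits the author and title.

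[2] M. Reiß (joint work with J. Chorowski, E. Gobet and M. Hoffmann), contribution to *Computational Inverse Problems for Partial Differential Equations*, Oberwolfach Report 24/2017, 1507–1509. Cited following [1].

[3] G. S. Alberti, D. Barnes, A. Jambhale and R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, *Math. Stat. Learn.* 8 (2025), 305–322; arXiv:2410.19393.

[4] L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, *Econometrica* 63 (1995), 767–804.

[5] D. Crommelin and E. Vanden-Eijnden, Reconstruction of diffusions using spectral data from timeseries, *Commun. Math. Sci.* 4 (2006), 651–668.

[6] D. Crommelin and E. Vanden-Eijnden, Diffusion estimation from multiscale data by operator eigenpairs, *Multiscale Model. Simul.* 9 (2011), 1588–1623.

[7] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004), 2223–2253.

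[8] R. Nickl, Consistent inference for diffusions from low frequency measurements, *Ann. Statist.* 52 (2024), 519–549.

[9] F. Chatelin, *Spectral Approximation of Linear Operators*, Academic Press, 1983.

[10] L. Rosasco, M. Belkin and E. De Vito, On learning with integral operators, *J. Mach. Learn. Res.* 11 (2010), 905–934.

[11] M. R. Hestenes, Extension of the range of a differentiable function, *Duke Math. J.* 8 (1941), 183–192.

[12] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, 2010.

[13] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.
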